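# The Price of Fixing the Sieve: Minimum Distance Estimation Without a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much is lost when a sieve is chosen without knowledge of the operator and is the only source of regularization. We study nonparametric mean instrumental variables (IV) regression and optimize over all nested linear sieves, deterministic or random, and over their dimension. Error is measured in $L^2$ under a worst-case perturbation of size $\delta$ in the conditional mean function. For a $d$-variate function of Sobolev smoothness $\gamma>d/2$ and severe ill-posedness of order $a$, penalization gives the rate $[\log(1/\delta)]^{-\gamma/a}$. We show that the best rate of a sieve is $[\log(1/\delta)]^{-(\gamma-\min\{a,d\}/2)/a}$, up to an iterated logarithmic factor. The lower bound holds for almost every design drawn from a law that does not depend on the sieve. The upper bound is attained by a random sieve, which loses nothing when the singular values of the operator on the Sobolev space decay at an exact polynomial order. We also characterize the function classes on which some sieve is consistent under every identified design. They are the subsets of ranges of Hilbert–Schmidt operators, which excludes Sobolev balls with $\gamma\le d/2$ and the monotone functions. The upper bounds extend to series two-stage least squares with a data-driven dimension. The lower bounds extend to it when the stochastic term of the usual sieve bound is small.

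KEYWORDS: Sieve minimum distance, ill-posed inverse, stability condition, modulus of continuity, random sieve.

JEL Classification: C13, C14, C26.

## 1 Introduction

The simplest conditional moment model with an unknown function of endogenous variables is the nonparametric IV (NPIV) regression

$$E[Y_1-h_0(Y_2)\mid X]=0. \tag{1.1}$$

Estimating $h_0$ requires inverting the unknown operator $Th=E[h(Y_2)\mid X]$. The sieve minimum distance (SMD) method of Newey and Powell (2003) and Ai and Chen (2003) does so on a $k$-dimensional space $\mathcal H_k$.

Chen and Pouzo (hereafter CP, 2008) add a penalty and obtain two convergence rates. When the penalty dominates, the rate is the modulus of continuity $\omega(\delta)$ at the estimation error $\delta$ of the conditional mean function. When the sieve dominates, the rate is the approximation error plus the sieve modulus of continuity. On a linear sieve the latter is $\tau_k\delta$, where $\tau_k=\sup_{h\in\mathcal H_k}\|h\|/\|Th\|$. The second result requires the stability condition

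$$\tau_k\|T(h_0-\Pi_kh_0)\|\le c\,\|h_0-\Pi_kh_0\|, \tag{1.2}$$

where $\Pi_kh_0$ is the sieve approximation of $h_0$. CP show that the two rates agree when a link condition ties $T$ to the sieve basis.

Versions of (1.2) are maintained in Blundell, Chen and Kristensen (2007), Chen and Pouzo (2012), Chen and Christensen (2018) and Meunier et al. (2025). The condition requires the sieve to be aligned with an operator that the researcher does not know. In numerical analysis, Natterer (1977) gives a similar sufficient condition, and Seidman (1980) shows by example that least squares projection can diverge without it; see Kindermann (2015) for a review. These results take the operator and the sieve as a given pair. To our knowledge, it has not been asked how well the *best* sieve does when it must be chosen before the operator is known.

In this paper we first characterize the classes on which a single sieve can be consistent under all identified designs. The obstruction applies to every random sieve, whatever its distribution.

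Secondly, we find the best rate under severe ill-posedness of order $a$. For Sobolev smoothness $\gamma>d/2$, fixing the sieve in advance costs $\min\{a,d\}/2$ derivatives, up to an iterated logarithm. Under a natural Gaussian law on first-stage densities, every sieve pays this price for almost every design. A sieve of Gaussian sample paths pays no more. This follows from a non-asymptotic bound, valid for every operator, that ties the loss to the number of singular values near the noise level.

Finally, we apply the results to series two-stage least squares (2SLS). Our lower bounds concern the sieve dominating case and do not apply to penalized estimators.

We borrow several ideas. Splitting a Gaussian matrix along leading and trailing singular vectors is the method of Halko, Martinsson and Tropp (hereafter HMT, 2011), who control what is here the weak norm. Thanei, Heinze and Meinshausen (2017) and Bach (2024) show that random projection acts like a ridge penalty in regression. Hinrichs et al. (2021) study the dual problem, in which the measurements are Gaussian, and find a square-summability threshold there. We adapt their upper bound in Step 1 of the proof of Theorem 5.1. The covariance argument behind Theorem 3.1 is modeled on Sazonov's theorem.

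Section 2 defines the estimators. Section 3 treats consistency, Section 4 upper bounds and Section 5 lower bounds. Section 6 treats 2SLS, and Section 7 concludes. Proofs are in the appendices.

For an operator $M$, we write $\|M\|$ and $\|M\|_{HS}$ for the operator and Hilbert–Schmidt norms, $s_j(M)$ for the singular values and $M^+$ for the pseudoinverse. Throughout, $L=\log(1/\delta)$, and $c,C$ are positive constants that may change from line to line.

## 2 SMD Estimators and Random Sieves

Let $\mathbf H=L^2([0,1]^d)$. Let $\{q_j\}$ be the tensor-product cosine basis ordered by frequency, so that $q_1=1$ and $|q_j|\le2^{d/2}$.

A *design* is a continuous, strictly positive density $f$ of $(Y_2,X)$ on $[0,1]^{2d}$ such that $X$ is uniform and $Th(x)=\int h(y)f(y,x)\,dy$ is injective.

A *sieve* is a possibly random sequence of subspaces $\{0\}=\mathcal H_0\subset\mathcal H_1\subset\cdots$ of $\mathbf H$ with $\dim\mathcal H_k=k$. It is independent of the data, and its law does not depend on $(f,h_0)$.

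We first treat the error in the conditional mean function as an arbitrary $\xi$ with $\|\xi\|\le\delta$. Define

$$h_k^\xi=\arg\min_{h\in\mathcal H_k}\|T(h-h_0)-\xi\|,\qquad h_k=h_k^0,\qquad R(\delta)=\inf_k\sup_{\|\xi\|\le\delta}\|h_k^\xi-h_0\|.$$

Thus $R(\delta)$ is the error of SMD at the best dimension. Considering $\xi=0$ and pairs $\pm\xi$ gives

$$R(\delta)\ge\inf_k\max\{\|h_k-h_0\|,\ \tau_k\delta\}. \tag{2.1}$$

For an operator $B:\ell^2\to\mathbf H$, let $\mathcal B=\{Bv:\|v\|\le1\}$. The Sobolev ball $\mathcal B_\gamma$ corresponds to $Bv=\sum_jj^{-\gamma/d}v_jq_j$. With $A=TB$, the modulus of continuity is

$$\omega(\delta)=\sup\{\|Bv\|:\|v\|\le1,\ \|Av\|\le\delta\}.$$

It satisfies $\omega(K\delta)\le K\omega(\delta)$ for $K\ge1$. If $h_0\in\mathcal B$, minimizing the criterion over $\mathcal B$ gives an error of at most $2\omega(\delta)$ in every design. This is the penalization dominating benchmark.

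Suppose that $B$ is injective and Hilbert–Schmidt. Let $Z_k$ be the first $k$ columns of an infinite array of independent $N(0,1)$ variables. The *Gaussian sieve* is $\mathcal H_k=\mathrm{range}(BZ_k)$, the span of $k$ independent Gaussian functions with covariance $BB^*$.

## 3 Consistency

Call a sieve *universal* for $\mathcal S\subset\mathbf H$ if $R(\delta)\to0$ in probability as $\delta\to0$, for every design and every $h_0\in\mathcal S$.

**THEOREM 3.1.** *(1) A set $\mathcal S$ has a universal sieve if and only if it is contained in the range of a Hilbert–Schmidt operator.*

*(2) For every sieve there is a Hilbert–Schmidt operator $B_0$ with the following property. For each $h_0\notin\mathrm{range}(B_0)$, there is a design under which $\|h_k\|\to\infty$ almost surely. If the sieve is deterministic, such a design exists for each $h_0\notin\bigcup_k\mathcal H_k$.*

**COROLLARY 3.1.** *(1) $\mathcal B_\gamma$ has a universal sieve if and only if $\gamma>d/2$. No deterministic sieve is universal for it. (2) For $d=1$, the class of monotone functions with values in $[0,1]$ has no universal sieve.*

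All these classes are compact in $\mathbf H$. Minimizing over the class itself, which amounts to a lower semicompact penalty, is therefore consistent in every design. No sieve can replace that penalty for the monotone functions or for $\gamma\le d/2$.

## 4 Convergence Rates

Let $A$ and $B$ be any Hilbert–Schmidt operators from $\ell^2$ into Hilbert spaces. Put $\sigma_j=s_j(A)$ and $\beta_j=s_j(B)$, and define

$$r(\delta)=1+\#\{j:\delta<\sigma_j\le2\delta\},$$

$$\Omega(\delta)^2=\omega(\delta)^2+\frac1{r(\delta)}\sum_j\min\{\beta_j^2,\omega(\delta)^2\},\qquad\Omega^*(\delta)=\inf_{\delta'\ge\delta}\Omega(\delta').$$

**THEOREM 4.1.** *For each $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, with the following property. For all $A$, $B$ and $\delta>0$ there is a nonrandom $k$ such that, for each $\|v\|\le1$, with probability at least $1-\eta$:*

*(i) some $x_0\in\mathbb R^k$ satisfies $\|A(Z_kx_0-v)\|\le\delta$ and $\|B(Z_kx_0-v)\|\le K\Omega(\delta)$;*

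*(ii) $\|BZ_kx\|\le K\Omega(\delta)\delta^{-1}\|AZ_kx\|$ for all $x\in\mathbb R^k$.*

*Consequently, the Gaussian sieve has $R(\delta)=O_P(\Omega^*(\delta))$, uniformly over designs and $h_0\in\mathcal B$.*

Parts (i) and (ii) take the place of (1.2). They supply an approximation of $h_0$ whose weak error, multiplied by $\tau_k$, is at most $K\Omega(\delta)$.

For $\mathcal B=\mathcal B_\gamma$, call a design *severely ill-posed of order $a>0$* if, for all $j$ and all small $\delta$,

$$\sigma_j\le C\exp(-cj^{a/d})\qquad\text{and}\qquad\omega(\delta)\le CL^{-\gamma/a}. \tag{4.1}$$

Both inequalities follow from CP's Assumption 5.4 in their severely ill-posed case. Unlike that assumption, they do not refer to the sieve.

**COROLLARY 4.1.** *Let $\mathcal B=\mathcal B_\gamma$ with $\gamma>d/2$. For small $\delta$:*

*(1) in every design, $\Omega^*(\delta)\le C\omega(\delta)^{1-d/(2\gamma)}$;*

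*(2) (Mildly ill-posed case) if $\sigma_{2j}\ge c\sigma_j$ for all $j$, then $\Omega^*(\delta)\le C\omega(\delta)$;*

*(3) (Severely ill-posed case) under (4.1), $\Omega^*(\delta)\le CL^{-(\gamma-\min\{a,d\}/2)/a}$.*

Part (2) covers $\sigma_j\asymp j^{-p}$ for any $p$, with no restriction on the singular functions.

## 5 Optimal Rates

We now draw the design at random. Let $z_{jl}$ and $\zeta_l$ be independent $N(0,1)$ variables, independent of the sieve. With $\mu_j=\exp(-j^{a/d})$, set

$$f(y,x)=1+\kappa\sum_{j\ge1}\mu_j\psi_j(y)q_{j+1}(x),\qquad\psi_j=\sum_{l\ge2}l^{-2}z_{jl}q_l,$$

$$h_0=\kappa'\sum_{l\ge2}\frac{\zeta_l\,q_l}{l^{\gamma/d+1/2}\log l}.$$

Here $\kappa^{-1}=2^{1+d/2}\sum_j\mu_j\|\psi_j\|_\infty$, so that $f\ge1/2$, and $(\kappa')^{-2}=\sum_l\zeta_l^2/(l\log^2l)$, so that $h_0\in\mathcal B_\gamma$. Both sums are finite almost surely.

**THEOREM 5.1.** *Let $a,\gamma>0$ and $\gamma^*=\gamma-\min\{a,d\}/2$. Almost surely, $f$ is a design satisfying (4.1). For every sieve, almost surely there is a $c>0$ such that, for all $k\ge2$ and all small $\delta$,*

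$$\|h_k-h_0\|\ge c\,k^{-\gamma^*/d}(\log k)^{-3/2}, \tag{5.1}$$

$$R(\delta)\ge c\min\{1,\ L^{-\gamma^*/a}(\log L)^{-3/2}\}. \tag{5.2}$$

By Fubini's theorem, for each sieve almost every fixed pair $(f,h_0)$ satisfies these bounds for almost every realization of the sieve. Combining Theorems 4.1 and 5.1 with Corollary 4.1 gives our main result.

**COROLLARY 5.1.** *Let $\gamma>d/2$. The Gaussian sieve has $R(\delta)=O_P(L^{-\gamma^*/a})$ for every design satisfying (4.1) and every $h_0\in\mathcal B_\gamma$. For every sieve there are such a design and such an $h_0$ for which, almost surely, $R(\delta)\ge cL^{-\gamma^*/a}(\log L)^{-3/2}$ for all small $\delta$.*

**Remark 5.1.** Condition (1.2) implies $\|h_k-h_0\|\le(1+c)\|h_0-\Pi_kh_0\|$. Consider any sieve with approximation error $O(k^{-\gamma/d})$, such as the cosine sieve. By (5.1), condition (1.2) fails at every large $k$ for almost every design above. If $\gamma<\min\{a,d\}/2$, the population SMD solution diverges for every sieve, while penalization remains consistent.

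**Remark 5.2.** The loss has a geometric source. For $a\ge d$, the error $h_k-h_0$ lies in $\mathcal H_k+\mathbb Rh_0$ and is nearly annihilated by about $k$ functionals unrelated to the sieve. It therefore points in a nearly random direction. Its component normal to the sieve is the approximation error, and a random direction in $k+1$ dimensions has only a fraction $k^{-1/2}$ of its length in that component.

## 6 Application to Series 2SLS

Let $\{(Y_{1i},Y_{2i},X_i)\}_{i=1}^n$ be a random sample from (1.1), and let $U=Y_1-h_0(Y_2)$. Let $p^J$ be a vector of $J=J_n$ orthonormal functions of $X$, and let $\Pi_J$ be the projection onto their span. Put $\hat\Gamma=n^{-1}\sum_ip^J(X_i)p^J(X_i)'$. The SMD criterion is

$$\hat Q(h)=\Big\|\hat\Gamma^{-1/2}\,n^{-1}\sum_ip^J(X_i)\{Y_{1i}-h(Y_{2i})\}\Big\|^2.$$

**CONDITION 6.1.** *(i) $(Y_2,X)$ is distributed according to a design. (ii) $E[U^2|X]\le\bar\sigma^2$ for a known $\bar\sigma$, and $E[U^4|X]$ is bounded. (iii) $J\to\infty$ and $\|\hat\Gamma-I\|=o_P(1)$.*

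### 6.1 Upper bound with a data-driven dimension

Let $B$ generate $\mathcal B_\gamma$. Define

$$\tilde Av=n^{-1}\sum_ip^J(X_i)(Bv)(Y_{2i}),\qquad\hat A=\hat\Gamma^{-1/2}\tilde A,$$

and let $\hat\Omega$ be $\Omega$ computed from $(\hat A,B)$. With $t_n=2\bar\sigma\sqrt{J/n}$, let $\hat\delta$ minimize $\hat\Omega$ over $\{2^it_n:i\ge0\}$.

Add Gaussian sample paths one at a time, and stop at the first $\hat k$ with $\min_{\mathcal H_{\hat k}}\hat Q\le4\hat\delta^2$. Let $\hat h$ be a minimizer of $\hat Q$ over $\mathcal H_{\hat k}$, or zero if the procedure does not stop. This is unpenalized 2SLS in which only the number of regressors depends on the data.

**PROPOSITION 6.1.** *Let Condition 6.1 hold, with $\gamma>d/2$ and $h_0\in\mathcal B_\gamma$. Put $\delta_n=\sqrt{J/n}+\|(I-\Pi_J)A\|$. For each $\eta>0$ there is an $M$ such that*

$$\limsup_n\Pr\big(\|\hat h-h_0\|>M\,\Omega^*(M\delta_n)\big)\le\eta.$$

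*In particular, if $\delta_n\to0$, the three bounds of Corollary 4.1 at $\delta=\delta_n$ are rates in probability for $\hat h$.*

### 6.2 Lower bound in the sieve dominating case

Consider any criterion that satisfies, for all $h\in\mathcal H_k$,

$$\tfrac12\|T(h-h_0)\|-\delta(1+\|h\|)\le\hat Q(h)^{1/2}\le2\|T(h-h_0)\|+\delta(1+\|h\|). \tag{6.1}$$

This is the form that CP's Assumption 3.8 takes on an unbounded linear sieve.

Under Condition 6.1 and $\sup_x\|p^J(x)\|^2\le CJ$, the 2SLS criterion satisfies (6.1) with probability approaching one whenever $\delta$ is of larger order than $\sqrt{Jk/n}+\|(I-\Pi_J)T\|$. To see this, sum the variances of the sample moments over an orthonormal basis of $\mathcal H_k$.

**PROPOSITION 6.2.** *In the setting of Theorem 5.1, almost surely there is a $c>0$ with the following property. For all small $\delta$ and all $k$ with $\tau_k\delta\le1/4$, every minimizer $\hat h$ over $\mathcal H_k$ of a criterion satisfying (6.1) has $\|\hat h-h_0\|$ at least as large as the right side of (5.2).*

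The restriction $\tau_k\delta\le1/4$ says that the stochastic term in CP's sieve dominating rate is small. The bound holds simultaneously for all such $k$, so it covers data-driven choices among them. For $\gamma>d/2$ and $\delta\ge n^{-1/2}$, it is at least $c(\log n)^{-\gamma^*/a}(\log\log n)^{-3/2}$.

## 7 Conclusion

We have compared regularization by a sieve with regularization by a penalty when no condition links the sieve to the operator. For $\gamma>d/2$, a random sieve matches the penalty in regular mildly ill-posed problems. In severely ill-posed problems, the best sieve loses $\min\{a,d\}/2$ derivatives. For $\gamma\le d/2$, no sieve is consistent in all designs.

We have not determined the exact power of $\log L$ in Corollary 5.1. Theorem 4.1 also applies to the pathwise derivative of a nonlinear model, but we have not verified the local equivalence of norms (CP's Assumption 4.1) needed to use it for quantile IV.

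## A Gaussian Matrices

Let $G$ have independent $N(0,1)$ entries. We use four standard facts.

**(G1)** For fixed $X,Y$, we have $E\|XGY\|_{HS}^2=\|X\|_{HS}^2\|Y\|_{HS}^2$ and $E\|XGY\|\le\|X\|\|Y\|_{HS}+\|X\|_{HS}\|Y\|$ (HMT, Proposition 10.1). This extends to Hilbert–Schmidt operators by truncation.

**(G2)** If $G$ is $N\times(N+p)$ with $p\ge2$, then $E\|G^+\|_{HS}^2=N/(p-1)$ and $E\|G^+\|\le e\sqrt{N+p}/p$ (HMT, Proposition 10.2; the case $N=1$ is elementary).

**(G3)** If $G$ is $N\times k$, each of the bounds $\|G\|\le\sqrt N+\sqrt k+x$ and $s_k(G)\ge\sqrt N-\sqrt k-x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(G4)** Let $G$ be $N\times N$ and let $z$ be an independent standard Gaussian vector. Then $\|G^{-1}z\|$ has the law of $\|z\|/|\zeta|$, with $\zeta\sim N(0,1)$ independent of $z$. Indeed, $\|G^{-1}e_1\|^{-1}$ is the distance from the first row of $G$ to the span of the others. Hence $\Pr(\|G^{-1}z\|>x)\le\sqrt N/x$.

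**LEMMA A.1.** *(1) Let $G$ be $N\times k$ with $p=|N-k|$ even, and let $\rho=p+1$. Uniformly in $N$, $k$ and fixed $Y$,*

$$\|G^+Y\|_{HS}=O_P\big(\|Y\|_{HS}/\sqrt\rho\big),\qquad\|G^+Y\|=O_P\big(\|Y\|/\sqrt\rho+\|Y\|_{HS}/\rho\big).$$

*(2) Let $\|S\|\le1$ and $\|S\|_{HS}^2=m$, and let $G$ have $p\le m$ columns. Then $\Pr(s_p(SG)^2<m/2)\le12\sqrt{p/m}$.*

PROOF: (1) We have $\|G^+\|_{HS}^2=O_P(N/\rho)$ and $\|G^+\|=O_P(\sqrt{N+p}/\rho)$. For $p\ge2$ this is (G2). For $p=0$ it follows from (G4) and the Paley–Zygmund bound $\Pr(\|Mz\|^2\ge\|M\|_{HS}^2/2)\ge1/12$.

Now $G^+$ has the law of $G^+O$, where $O$ is an independent uniform $N\times N$ orthogonal matrix. The identity $E\|XOY\|_{HS}^2=\|X\|_{HS}^2\|Y\|_{HS}^2/N$ gives the first claim.

For the second we use the comparison argument of Marcus and Pisier (1981). Write a square Gaussian matrix in polar form as $OP$, with $P$ independent of $O$. Then $EP=\lambda I$. Since $E\,\mathrm{tr}P^2=N^2$ and $E\,\mathrm{tr}P^4\le3N^3$, Hölder's inequality gives $\lambda\ge\sqrt{N/3}$. By Jensen's inequality and (G1),

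$$E\|XOY\|\le\sqrt{3/N}\,\big(\|X\|\|Y\|_{HS}+\|X\|_{HS}\|Y\|\big).$$

Apply this conditionally with $X=G^+$, and use $\|Y\|_{HS}\le\sqrt N\|Y\|$.

(2) Let $\tilde G$ be an independent copy of $G$, and let $G_\pm=(G\pm\tilde G)/\sqrt2$. Jensen's inequality and two applications of (G1) give

$$E\|G'S^*SG-mI\|\le2E\|G_+'S^*SG_-\|\le2(p+2\sqrt{mp})\le6\sqrt{mp}.$$

Now apply Markov's inequality. *Q.E.D.*

## B Consistency

PROOF OF THEOREM 3.1: *Sufficiency in (1).* Enlarging the range if necessary, let $\mathcal S\subset\mathrm{range}(B)$ with $B$ injective and Hilbert–Schmidt. By scaling we may take $h_0\in\mathcal B$. Since $\mathcal B$ is compact and $T$ is injective, $\omega(\delta)\to0$. Dominated convergence gives $\Omega(\delta)\to0$, and Theorem 4.1 applies.

*Part (2).* Let $P_k$ be the orthogonal projection onto $\mathcal H_k$. The operator $S=\sum_k2^{-k}E[P_k]$ has finite trace. Put $B_0=S^{1/2}$.

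If $h_0\notin\mathrm{range}(B_0)$, no inequality $|\langle\chi,h_0\rangle|\le C\|B_0\chi\|$ holds for all $\chi$. Hence the open sets

$$\mathcal U_{k,\epsilon}=\{\chi:E\|P_k\chi\|^2<\epsilon\langle\chi,h_0\rangle^2\}$$

are nonempty for all $k$ and $\epsilon>0$. They are also nonempty for a deterministic sieve with $h_0\notin\bigcup_k\mathcal H_k$, as $\chi=h_0-P_kh_0$ shows.

Choose nonrandom continuous functions $\chi_1,\chi_2,\dots$ such that:

(a) $\chi_1\ge3/4$ and $\int\chi_1=1$;

(b) $\chi_{2l}\in\mathcal U_{2l+1,\epsilon_l}$, where $\epsilon_l=2^{-l}(2l+1)^{-2}$;

(c) the functions $\chi_{2l+1}$ are dense in $\mathbf H$;

(d) for each $k$, the map $h\mapsto(\langle\chi_j,h\rangle)_{j\le k}$ is almost surely invertible on $\mathcal H_k$.

Property (d) can be arranged inductively by arbitrarily small perturbations. The earlier functionals annihilate exactly one line in $\mathcal H_k$. Add to a candidate for $\chi_k$ a small multiple of $\sum_j2^{-j}z_jq_j$, with independent Gaussian $z_j$. By Fubini's theorem, almost every such perturbation is almost surely not orthogonal to that line. For $k=1$, perturb the constant function and renormalize.

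Let $\bar h_k\in\mathcal H_k$ solve $\langle\chi_j,\bar h_k-h_0\rangle=0$ for $j\le k$. For $k\in\{2l,2l+1\}$,

$$|\langle\chi_{2l},h_0\rangle|\le\|P_{2l+1}\chi_{2l}\|\,\|\bar h_k\|.$$

By (b), Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\bar h_k\|\ge k$ for all large $k$.

Put $\phi_j=\chi_j-(\int\chi_j)\chi_1$ and $f(y,x)=\chi_1(y)+\sum_{j\ge2}\nu_j\phi_j(y)q_j(x)$, with $\nu_j>0$ to be chosen. Then

$$\|Th\|^2=\langle\chi_1,h\rangle^2+\sum_{j\ge2}\nu_j^2\langle\phi_j,h\rangle^2.$$

Keeping only the first $k$ terms gives a bound $\tau_k\le\tau_k'$. The variable $\tau_k'$ is almost surely finite by (d), and it depends on the weights only through $\nu_2,\dots,\nu_k$. We can therefore choose recursively $L_k\ge1$ and $\nu_{k+1}$ with

$$\Pr(\tau_k'\|\bar h_k-h_0\|>L_k)\le2^{-k},\qquad\nu_{k+1}\|\phi_{k+1}\|_\infty\le2^{-k-d}/\max_{i\le k}L_i.$$

Then $f$ is continuous and positive, $X$ is uniform, and $T$ is injective by (c). Moreover, $\|T(\bar h_k-h_0)\|\le\|\bar h_k-h_0\|/L_k$.

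Since $T(h_k-\bar h_k)$ is an orthogonal projection of $T(h_0-\bar h_k)$, almost surely for all large $k$,

$$\|h_k-\bar h_k\|\le\tau_k\|T(\bar h_k-h_0)\|\le1.$$

Hence $\|h_k\|\to\infty$.

*Necessity in (1).* Divergence implies that $h_0$ lies in no $\mathcal H_k$. So $\inf_k\|h_k-h_0\|>0$ almost surely, and (2.1) rules out $R(\delta)\to0$. A universal sieve for $\mathcal S$ must therefore have $\mathcal S\subset\mathrm{range}(B_0)$. *Q.E.D.*

PROOF OF COROLLARY 3.1: (1) If $\mathrm{range}(B)\subset\mathrm{range}(B_0)$, then $B=B_0D$ for a bounded operator $D$ (Douglas, 1966). So $B$ is Hilbert–Schmidt, which means $\gamma>d/2$. The converse is immediate. By Baire's theorem, $\mathcal B_\gamma$ is not contained in a countable union of finite-dimensional spaces.

(2) Suppose that every $1_{[0,t]}$ lies in the range of a Hilbert–Schmidt operator $B$. The sets $\{t:1_{[0,t]}\in M\mathcal B\}$, $M=1,2,\dots$, are closed, so one of them contains an interval $I$. For that $M$, we have $|\int_0^t\phi|\le M\|B^*\phi\|$ for all $t\in I$ and all $\phi$.

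Each Haar function $\phi$ of level $l$ supported in $I$ thus has $\|B^*\phi\|^2\ge2^{-l}/(4M^2)$. There are at least $c2^l$ such functions at every large level. Hence $\|B\|_{HS}=\infty$, a contradiction. *Q.E.D.*

## C Convergence Rates

PROOF OF THEOREM 4.1: We first work at a level $\delta_0$ and scale $A$ so that $\delta_0=1$. Write $\omega=\omega(\delta_0)$.

*Step 1: choice of $k$.* Use an orthonormal basis of $\ell^2$ that diagonalizes $A^*A$. This does not change the joint law of $(AZ_k,BZ_k)$. Let block 1 consist of the $N$ coordinates with $\sigma_j>1$, and block 2 of the rest. Then

$$\|Av\|^2=\|\Sigma_1v_1\|^2+\|\Sigma_2v_2\|^2,\qquad Bv=B_1v_1+B_2v_2,$$

where $\Sigma_1,\Sigma_2$ are diagonal with $\|\Sigma_1^{-1}\|,\|\Sigma_2\|\le1$. The definition of $\omega$ gives $\|B_1v_1\|\le\omega\|\Sigma_1v_1\|$ and $\|B_2\|\le\omega$. Therefore $\|B_2\|_{HS}^2\le\sum_j\min\{\beta_j^2,\omega^2\}$.

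Fix $\epsilon>0$ with $12\sqrt{2\epsilon}\le\eta/2$. Put

$$m_1=\|\Sigma_1^{-1}\|_{HS}^2,\quad m_2=\|\Sigma_2\|_{HS}^2,\quad m=\max\{m_1,m_2\},\quad p=2\lfloor\epsilon m\rfloor,\quad\rho=p+1.$$

Then $\rho\asymp1+m$, with constants depending on $\epsilon$. Choose $k=N+p$ if $m_2\ge m_1$, and $k=N-p$ otherwise. Since $m_1\le N$, this is nonnegative.

Let $G_1,G_2$ be the two independent blocks of $Z_k$, and let $\Omega_0=\omega+\|B_2\|_{HS}/\sqrt\rho$. Lemma A.1(2) is used at most once below and fails with probability at most $\eta/2$. The symbol $\lesssim$ denotes the finitely many other bounds. They hold jointly outside a further event of probability $\eta/2$, with constants depending only on $\eta$.

Let $F=G_1^+\Sigma_1^{-1}$. Lemma A.1(1) gives $\|F\|_{HS}\lesssim1$ and $\|F\|\lesssim\rho^{-1/2}$. By (G1), conditionally on $G_1$,

$$\|\Sigma_2G_2F\|\lesssim1,\qquad\|B_2G_2F\|\lesssim\Omega_0. \tag{C.1}$$

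*Step 2: the sieve modulus.* For $x\in\mathbb R^k$ let $w=\Sigma_1G_1x$, so that $\|w\|\le\|AZ_kx\|$. Write $x=Fw+Wy$, where the columns of $W$ are an orthonormal basis of $\ker G_1$. Then

$$BZ_kx=B_1G_1x+B_2G_2Fw+B_2G_2Wy.$$

The first two terms have norm $\lesssim\Omega_0\|w\|$.

The third term is present only if $k>N$. In that case $m=m_2\ge\rho$, and $G_2W$ is standard Gaussian with $p$ columns. By Lemma A.1(2) and (C.1),

$$\sqrt{m/2}\,\|y\|\le\|\Sigma_2G_2Wy\|\le\|\Sigma_2G_2x\|+\|\Sigma_2G_2Fw\|\lesssim\|AZ_kx\|.$$

Also $\|B_2G_2W\|\lesssim\sqrt\rho\,\Omega_0$ by (G1). Hence $\|BZ_kx\|\lesssim\Omega_0\|AZ_kx\|$ for all $x$.

*Step 3: approximation.* Let $x_0$ be the minimum-norm minimizer of $\|\Sigma_1(G_1x-v_1)\|$, and let $w_0=\Sigma_1(G_1x_0-v_1)$. If $k\ge N$, then $w_0=0$.

If $k<N$, then $m=m_1$, and $-w_0$ is the orthogonal projection of $\Sigma_1v_1$ onto $\Sigma_1^{-1}(\mathrm{range}\,G_1)^\perp$. The space $(\mathrm{range}\,G_1)^\perp$ has the law of the range of an $N\times p$ Gaussian matrix $G$. In this representation, Lemma A.1(2) gives

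$$\|w_0\|\le\|G'v_1\|/s_p(\Sigma_1^{-1}G)\lesssim\sqrt{p/m}\le1.$$

In both cases $x_0=G_1^+v_1+Fw_0$, so $\|x_0\|\lesssim\rho^{-1/2}$. Since $x_0$ is independent of $G_2$, we get $\|\Sigma_2G_2x_0\|\lesssim1$ and $\|B_2G_2x_0\|\lesssim\Omega_0$. We also have

$$\|\Sigma_2v_2\|\le1,\qquad\|B_2v_2\|\le\omega,\qquad\|B_1(G_1x_0-v_1)\|\le\omega\|w_0\|.$$

Hence $\|A(Z_kx_0-v)\|\lesssim1$ and $\|B(Z_kx_0-v)\|\lesssim\Omega_0$.

*Step 4: conclusion.* Let $K_1\ge1$ dominate the constants in Steps 2 and 3, and take $\delta_0=\delta/K_1$. Then $\omega(\delta_0)\le\omega(\delta)$ and $m_1\ge(r(\delta)-1)/(4K_1^2)$. Thus $\Omega_0\le C\Omega(\delta)$, which proves (i) and (ii).

Finally, let $h_0=Bv$. Apply (i) and (ii) at any level $\delta'\ge\delta$, and put $\bar h=BZ_kx_0$. Then $\|T(h_k^\xi-\bar h)\|\le2\delta'$, so $\|h_k^\xi-h_0\|\le3K\Omega(\delta')$. *Q.E.D.*

In the rest of the paper, $\alpha=\gamma/d$, $b=a/d$ and $\theta=\min\{b,1\}$.

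PROOF OF COROLLARY 4.1: Since $\alpha>1/2$, we have $\sum_j\min\{j^{-2\alpha},\omega^2\}\le C\omega^{2-1/\alpha}$. This gives (1).

Let $N(\delta)=\#\{j:\sigma_j>\delta\}$. The span of the first $N(\delta)+1$ coordinate vectors contains a unit vector $v$ with $\|Av\|\le\delta$. Hence

$$\omega(\delta)^{-1/\alpha}\le N(\delta)+1. \tag{C.2}$$

(2) The $\sigma_j$ with $N(\delta)/2<j\le N(\delta)$ lie in $(\delta,\delta/c]$. So some $\delta'\in[\delta,\delta/c]$ has $r(\delta')\ge c'(N(\delta)+1)$. By (C.2), $\Omega(\delta')\le C\omega(\delta')\le C'\omega(\delta)$.

(3) By (4.1) and (C.2), $N(\delta)\ge cL^{1/b}$ and $N(\delta^\epsilon)\le C(1+\epsilon L)^{1/b}$. For a small fixed $\epsilon$, the interval $(\delta,\delta^\epsilon]$ therefore contains at least $cL^{1/b}$ singular values. It is covered by $O(L)$ dyadic intervals. So some $\delta'\in[\delta,\delta^\epsilon]$ has $r(\delta')\ge c\max\{1,L^{1/b-1}\}$.

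At this level $\omega(\delta')\le CL^{-\alpha/b}$. Hence $\Omega(\delta')^2\le CL^{-(2\alpha-\theta)/b}$. *Q.E.D.*

PROOF OF THEOREM 5.1: Constants may be random, but they do not depend on $k$ or $\delta$. "Eventually" means almost surely for all large values of the index. Each such statement follows from the Borel–Cantelli lemma.

Introduce the norm $|u|^2=\sum_ll^{-4}\langle u,q_l\rangle^2$, and put $g_j=\psi_j+z_{j1}q_1$. On any fixed finite-dimensional space, in $|\cdot|$-orthonormal coordinates, the map $\Xi_mu=(\langle g_j,u\rangle)_{j\le m}$ is a standard Gaussian matrix. Since $\sum_j\mu_j^2z_{j1}^2<\infty$,

$$\|Tu\|^2\asymp\langle u,1\rangle^2+\sum_j\mu_j^2\langle g_j,u\rangle^2,\qquad\text{so that}\qquad\|\Xi_mu\|\le C\|Tu\|/\mu_m. \tag{C.3}$$

The $g_j$ are almost surely dense in $\mathbf H$, so $T$ is injective.

*Step 1: the design satisfies (4.1).* Eventually $\|\psi_j\|\le j$. Removing from $T$ the constant term and the terms with $j\le k-2$ gives

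$$1/\tau_k\le s_k(T)\le Ck^2\mu_{k-1}. \tag{C.4}$$

This yields the first part of (4.1).

Split $h\in\mathcal B_\gamma$ as $h'+h''$, where $h'$ contains the first $\lfloor m/16\rfloor$ coordinates. Eventually, uniformly in $h$,

$$\|\Xi_mh'\|\ge\tfrac12\sqrt m\,|h'|,\qquad\|\Xi_mh''\|\le Cm^{-3/2-\alpha}.$$

The first bound is (G3). The second follows from (G1) and Gaussian concentration. Since $\|h'\|\le m^2|h'|$ and $\|h''\|\le Cm^{-\alpha}$, (C.3) gives

$$\|h\|\le C\big(m^{3/2}\|Th\|/\mu_m+m^{-\alpha}\big).$$

Taking $m=\lfloor(L/2)^{1/b}\rfloor$ gives $\omega(\delta)\le CL^{-\alpha/b}$.

*Step 2: distance to the sieve.* Let $d_k=\min_{h\in\mathcal H_k}|h-h_0|$. Condition on the sieve and project onto the $3k$ coordinates with $k<l\le4k$. In $|\cdot|$-orthonormal coordinates, $h_0/\kappa'$ has independent Gaussian entries there, with standard deviations at least $ck^{-5/2-\alpha}/\log k$. The projected sieve has codimension at least $2k$. Anderson's inequality and a $\chi^2_{2k}$ tail bound show that eventually

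$$d_k\ge ck^{-2-\alpha}/\log k. \tag{C.5}$$

In particular, $h_0$ lies in no $\mathcal H_k$. From now on we condition on the sieve and on $h_0$.

*Step 3: the sieve fits well in the weak norm.* Take a $(k-1)$-dimensional subspace of $\mathcal H_k$ orthogonal to $q_1$. Note that $h_0$ is also orthogonal to $q_1$. Let $\bar h_k$ be the element of this subspace with $\Xi_{k-1}(\bar h_k-h_0)=0$. Then

$$|\bar h_k-h_0|^2\le|h_0|^2(1+\|G^{-1}z\|^2),$$

with $G$ and $z$ as in (G4) and $N=k-1$. So eventually $|\bar h_k-h_0|\le Ck^2$.

The $g_j$ with $j\ge k$ are independent of $\bar h_k$, and $\sum_{j\ge k}\mu_j^2\le Ck\mu_k^2$. Markov's inequality with the factor $k^2$ shows that eventually

$$\|T(\bar h_k-h_0)\|\le Ck^{7/2}\mu_k. \tag{C.6}$$

*Step 4: every good fit is far from $h_0$.* We show that eventually, for all $h\in\mathcal H_k$,

$$\|T(h-h_0)\|\le k^4\mu_{k-1}\quad\Longrightarrow\quad\|h-h_0\|\ge ck^{\theta/2-\alpha}(\log k)^{-3/2}. \tag{C.7}$$

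Let $s=\lceil C_0k^{1-\theta}\log k\rceil$. Here $C_0\ge1$ is nonrandom and large enough that $\mu_{k-1}/\mu_{k-s}\le k^{-\alpha-9}$ for large $k$. Note that $s=o(k)$.

Give $V=\mathcal H_k+\mathbb Rh_0$ the inner product $(\cdot,\cdot)$ of the norm $|\cdot|$. The restriction $\Xi$ of $\Xi_{k-s}$ to $V$ is a $(k-s)\times(k+1)$ Gaussian matrix. By (G2), eventually $\|\Xi^+\|\le k^{3/2}$.

Let $h$ satisfy the premise of (C.7). Decompose $u=h-h_0$ orthogonally as $u'+u''$, with $u'\in\ker\Xi$. By (C.3) and (C.5),

$$|u''|\le Ck^{3/2}k^4\mu_{k-1}/\mu_{k-s}\le Ck^{-\alpha-7/2}=o(d_k).$$

Let $\nu$ be a unit normal to $\mathcal H_k$ in $V$. Let $\Lambda$ be the projection onto the first $\lfloor k/16\rfloor$ cosine coordinates. It is a $|\cdot|$-contraction of rank at most $k/16$.

The space $\ker\Xi$ has the law of the range of a $(k+1)\times(s+1)$ Gaussian matrix $G$. By (G3), outside events of summable probability,

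$$s_{s+1}(G)\ge\tfrac34\sqrt k,\qquad\|G'\nu\|\le C\sqrt s,\qquad\|\Lambda G\|\le\tfrac38\sqrt k.$$

Hence eventually, for all $u'\in\ker\Xi$,

$$|(u',\nu)|\le C\sqrt{s/k}\,|u'|,\qquad|\Lambda u'|\le\tfrac12|u'|.$$

Since $|(u,\nu)|=d_k$, the first bound gives $|u'|\ge c\sqrt{k/s}\,d_k$. The second then gives $|(I-\Lambda)u|\ge|u'|/4$. Therefore

$$\|u\|\ge(k/16)^2|(I-\Lambda)u|\ge ck^2\sqrt{k/s}\,d_k,$$

and (C.7) follows from (C.5).

*Step 5: conclusion.* By (C.6), $h_k$ eventually satisfies the premise of (C.7). This proves (5.1), since the finitely many remaining $k$ have $h_k\ne h_0$.

By (C.4), $\tau_k\delta\le1/4$ implies $k\le CL^{1/b}$. Now (5.2) follows from (2.1) and (5.1). *Q.E.D.*

## D Applications

PROOF OF PROPOSITION 6.1: Write $h_0=Bv$ and $\hat\xi=\hat\Gamma^{-1/2}n^{-1}\sum_ip^J(X_i)U_i$. Then

$$\hat Q(BZ_kx)=\|\hat A(Z_kx-v)-\hat\xi\|^2.$$

Given the instruments, $\|\hat\xi\|^2$ has mean at most $\bar\sigma^2J/n$ and variance $O(J/n^2)$. So $\|\hat\xi\|\le t_n\le\hat\delta$ with probability approaching one.

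Condition on the data and apply Theorem 4.1 to $(\hat A,B)$ at level $\hat\delta$. Part (i) gives an element of $\mathcal H_k$ with $\hat Q\le4\hat\delta^2$. Hence $\hat k\le k$, and $\hat h=BZ_k\hat x$ for some $\hat x$ with $\|\hat AZ_k(\hat x-x_0)\|\le4\hat\delta$. Parts (i) and (ii) now give

$$\|\hat h-h_0\|\le5K\hat\Omega(\hat\delta).$$

It remains to compare $\hat\Omega$ with $\Omega$. Identify $\mathbb R^J$ with the span of $p^J$. Then

$$E\|\tilde A-\Pi_JA\|_{HS}^2\le2^d\|B\|_{HS}^2\,J/n,$$

so $\|\tilde A-A\|=O_P(\delta_n)$. For large $M$, the following bounds hold with probability close to one, simultaneously for all $\delta\ge M\delta_n$:

$$\|\tilde A-A\|\le\delta/4,\qquad t_n\le\delta/4,\qquad\|\hat\Gamma-I\|\le1/2.$$

By Weyl's inequality, $\sigma_j\in(\delta,2\delta]$ then implies $s_j(\hat A)\in(\delta/2,4\delta]$. At most four grid intervals meet this range. So some grid point $\delta''<4\delta$ has $\hat r(\delta'')\ge r(\delta)/4$.

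Also $\|Av\|\le\sqrt{3/2}\,\|\hat Av\|+\delta/4$ for $\|v\|\le1$, so $\hat\omega(\delta'')\le6\omega(\delta)$. Hence $\hat\Omega(\hat\delta)\le\hat\Omega(\delta'')\le12\,\Omega(\delta)$. Take the infimum over $\delta\ge M\delta_n$, and enlarge $M$ if necessary. *Q.E.D.*

PROOF OF PROPOSITION 6.2: Write $\varepsilon(h)=\|T(h-h_0)\|$, and let $\bar h_k$ be as in (C.6). By (6.1) and $\hat Q(\hat h)\le\hat Q(\bar h_k)$,

$$\varepsilon(\hat h)\le4\varepsilon(\bar h_k)+2\delta(2+\|\hat h\|+\|\bar h_k\|).$$

We have $\|\bar h_k\|\le\|\hat h\|+\tau_k\{\varepsilon(\hat h)+\varepsilon(\bar h_k)\}$ and $\tau_k\delta\le1/4$. It follows that

$$\varepsilon(\hat h)\le9\varepsilon(\bar h_k)+8\delta(1+\|\hat h\|).$$

If $\|\hat h-h_0\|\ge1$, there is nothing to prove. Otherwise $\|\hat h\|\le2$. Then (C.4) and (C.6) give $\varepsilon(\hat h)\le k^4\mu_{k-1}$ for all large $k$, so (C.7) applies, with $k\le CL^{1/b}$. For the finitely many remaining $k$, the distance from $h_0$ to $\mathcal H_k$ is positive. *Q.E.D.*

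## REFERENCES

Ai, C. and X. Chen (2003). Efficient Estimation of Models with Conditional Moment Restrictions Containing Unknown Functions. *Econometrica* **71**, 1795–1843.

Bach, F. (2024). High-Dimensional Analysis of Double Descent for Linear Regression with Random Projections. *SIAM Journal on Mathematics of Data Science* **6**, 26–50.

Blundell, R., X. Chen and D. Kristensen (2007). Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves. *Econometrica* **75**, 1613–1669.

Chen, X. and T. Christensen (2018). Optimal Sup-Norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression. *Quantitative Economics* **9**, 39–84.

Chen, X. and D. Pouzo (2008). Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Moments. Cowles Foundation Discussion Paper No. 1650.

Chen, X. and D. Pouzo (2012). Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals. *Econometrica* **80**, 277–321.

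Davidson, K. and S. Szarek (2001). Local Operator Theory, Random Matrices and Banach Spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Douglas, R. (1966). On Majorization, Factorization, and Range Inclusion of Operators on Hilbert Space. *Proceedings of the American Mathematical Society* **17**, 413–415.

Halko, N., P.-G. Martinsson and J. Tropp (2011). Finding Structure with Randomness. *SIAM Review* **53**, 217–288.

Hinrichs, A., D. Krieg, E. Novak, J. Prochno and M. Ullrich (2021). Random Sections of Ellipsoids and the Power of Random Information. *Transactions of the American Mathematical Society* **374**, 8691–8713.

Kindermann, S. (2015). Projection Methods for Ill-Posed Problems Revisited. arXiv:1507.03364.

Marcus, M. and G. Pisier (1981). *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press.

Meunier, D., A. Moulin, J. Wornbard, V. Kostic and A. Gretton (2025). Demystifying Spectral Feature Learning for Instrumental Variable Regression. arXiv:2506.10899.

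Natterer, F. (1977). Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numerische Mathematik* **28**, 329–341.

Newey, W. and J. Powell (2003). Instrumental Variable Estimation of Nonparametric Models. *Econometrica* **71**, 1565–1578.

Seidman, T. (1980). Nonconvergence Results for the Application of Least-Squares Estimation to Ill-Posed Problems. *Journal of Optimization Theory and Applications* **30**, 535–547.

Thanei, G.-A., C. Heinze and N. Meinshausen (2017). Random Projections for Large-Scale Regression. arXiv:1701.05325.
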